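\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Inv}{\operatorname{Inv}}

\title{Basis Choice and Algebraic Thickness in Finite-Field Inversion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A change of coordinates can shorten the algebraic normal form (ANF) of a
Boolean function by an exponential factor. We ask whether this can happen for
inversion over $\mathbb F_{2^n}$, and we prove that it cannot. In every basis,
the joint ANF support of inversion contains at least a fraction $n/(n+2)$ of
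all monomials, and every single output coordinate contains at least
$(2-o(1))2^n/(n\log_2 n)$ monomials. The second bound survives every affine
change of variables. Hence the algebraic thickness of $\Tr(x^{-1})$ is within
a factor $O(n\log n)$ of the maximum over all Boolean functions. To our
knowledge, no explicit function was previously known to have thickness
$2^{n-o(n)}$. The proof attaches a bilinear form to each large coordinate
subspace and uses a symplectic pairing to show that few subspaces share a
form. We also show that every nonzero component of inversion has degree at
least $m-2$ on every affine subspace of dimension $m>n/2$.
\end{abstract}

\section{Introduction}

The degree of a Boolean function is the same in all affine coordinate systems,
but its number of monomials is not. The function $\prod_i(1+u_i)$ contains all
$2^n$ monomials, and a translation turns it into one. A long ANF may therefore
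reflect only a poor choice of coordinates. Inversion over $\mathbb F_{2^n}$ is
highly structured, and there are roughly $2^{n^2}$ bases in which to write it.
Does one of them make it sparse?

\subsection{Sparsity and Algebraic Thickness}

Carlet~\cite{Carlet2002,Carlet2004} defined the \emph{algebraic thickness}
$\mathcal T(f)$ of a Boolean function as its least number of ANF monomials
under invertible affine changes of variables. He showed that almost all
functions of $n$ variables have thickness at least $(\frac12-o(1))2^n$.

The bounds for explicit functions are much smaller. Boyar and
Find~\cite{BoyarFind} pointed out the lack of examples and proved that
majority has thickness $2^{\Omega(n^{1/6})}$. An ANF in affine coordinates is
a sum of products of affine functions, so the exponential depth-three lower
bounds of Grigoriev and Razborov~\cite{GR} for certain symmetric functions
also apply to thickness. Symmetric functions cannot approach the maximum,
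however (compare~\cite{Carlet2004}). A symmetric function of $u_0,u_1$ is a
combination of $1$, $v$ and $vu_0$, where $v=1+u_0+u_1$. Pairing the variables
thus gives thickness $O(3^{n/2})$.

For inversion, the closest work concerns restrictions to subspaces.
Carlet~\cite{Carlet2025} proved that inversion has a nonzero sum over every
affine subspace avoiding $0$. Carlet, Feukoua and
S\u{a}l\u{a}gean~\cite[Corollary~26]{CFS} deduced that its degree on an affine
subspace of dimension $m$ is $m$ or $m-1$. These results concern the
vector-valued map. On each subspace they provide some component of high
degree, whereas a thickness bound must control one fixed component on many
subspaces.

\subsection{Joint Support and Single Coordinates}

Zhang and Zhang~\cite{ZZ} study the coordinate maps $\Inv_B$ of inversion as
the ordered basis $B$ varies. They prove that two such maps coincide exactly
when the bases are Galois conjugate, and their later papers treat the
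symmetries of inverse-based S-boxes~\cite{ZZ2,ZZ3}. They also show that
inversion in a polynomial basis has degree $n-1$ and joint ANF leap $1$, by
arguments that work in any basis. Two further statistics are computed
in~\cite{ZZ} for $n=3,4$ in a fixed basis. These are the size of the joint ANF
support $\mathcal A(\Inv_B)$, which consists of the monomials occurring in at
least one output coordinate, and the number of monomials in each coordinate.
We ask how small a choice of basis can make them.

\medskip\noindent
\textbf{Question 1 (Joint support).}
How many monomials can be removed from all coordinates of $\Inv_B$ at once?

\medskip\noindent
\textbf{Question 2 (Single coordinates).}
If the basis is chosen to simplify just one output coordinate, how few
monomials can that coordinate have?

\subsection{Two Chains of Results}

\noindent\textbf{Joint support.}
Carlet's theorem implies that neighboring monomials have different coefficient
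vectors. A short packing argument then shows that only a fraction $O(1/n)$ of
these vectors can vanish.

\medskip\noindent
\textbf{Single coordinates.}
This is the main part of the paper. Setting $t<n/2$ variables to zero defines
an affine subspace. The top three ANF layers of a component on this subspace
determine a bilinear form, which we represent by a linearized polynomial with
$2^{2t}$ roots. The roots carry a symplectic pairing, and the equations of the
subspace give mutually orthogonal roots. Consequently, at most $n^22^t$ of the
$\binom nt$ coordinate subspaces have any given form. If the ANF were sparse,
most of the forms would be adjacency matrices of graphs with few edges. There
are too few such graphs.

\subsection{Contributions}

\begin{itemize}
\item \textbf{Nearly maximal thickness.}
Theorem~\ref{thm:main} gives
\[
\mathcal T\bigl(\Tr(x^{-1})\bigr)\ \ge\ (2-o(1))\,\frac{2^n}{n\log_2 n}.
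\]
The same bound holds for the number of monomials in every coordinate of every
$\Inv_B$.

\item \textbf{Degree on large subspaces.}
Every nonzero component has degree at least $m-2$ on every affine subspace of
dimension $m>n/2$ (Corollary~\ref{cor:degree}). The condition on $m$ is sharp
for even $n$.

\item \textbf{Almost full joint support.}
Every basis satisfies $|\mathcal A(\Inv_B)|\ge n2^n/(n+2)$
(Theorem~\ref{thm:joint}).
\end{itemize}

\section{Affine Coordinates and the Joint ANF Support}

This section expresses ANF coefficients as sums over affine subspaces and
answers Question~1.

\subsection{Coordinates and components}

Throughout, $n\ge2$, $F=\mathbb F_{2^n}$ and $I=\{0,\ldots,n-1\}$. We put
$0^{-1}=0$ and write $\Tr$ for the trace from $F$ to $\mathbb F_2$. Subspaces,
dimensions and ranks are taken over $\mathbb F_2$.

\begin{definition}[Affine coordinates]
An \emph{affine coordinate system} consists of an ordered basis
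$B=(b_i)_{i\in I}$ of $F$ and a point $x_0\in F$. The coordinates of $x$ are
the bits $u_i$ with $x=x_0+\sum_i u_ib_i$. If $(w_i)_{i\in I}$ is the
trace-dual basis of $B$, then
\[
u_i=\Tr(w_ix)+\varepsilon_i,\qquad \varepsilon_i=\Tr(w_ix_0).
\]
\end{definition}

\begin{definition}[Components of inversion]
For $c\in F$, let $f_c(x)=\Tr(cx^{-1})$. In a given coordinate system,
$N(f_c)$ is the number of monomials in the ANF of $f_c$, and $N_\ell(f_c)$ is
the number of those of degree $\ell$.
\end{definition}

For $x_0=0$, the map $\Inv_B$ sends the coordinates of $x$ to those of
$x^{-1}$, so its $k$th output coordinate is $f_{w_k}$. The thickness
$\mathcal T(f_c)$ is the minimum of $N(f_c)$ over all affine coordinate
systems.

It is convenient to index a monomial by the variables it omits. For
$D\subseteq I$, put
\begin{equation}\label{eq:g}
Y_D=\{x\in F: u_i=0\text{ for all }i\in D\},
\qquad
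g(D)=\sum_{x\in Y_D}f_c(x)\in\mathbb F_2 .
\end{equation}
By M\"obius inversion, $g(D)$ is the coefficient of $\prod_{i\notin D}u_i$ in
$f_c$.

\subsection{The joint support in an arbitrary basis}

We include the short proof of the result of Carlet that we need.

\begin{lemma}[Carlet~\cite{Carlet2025}]\label{lem:carlet}
If $E$ is a linear subspace of $F$ and $a\in F\setminus E$, then
$\sum_{x\in a+E}x^{-1}\ne0$.
\end{lemma}

\begin{proof}
The polynomial $L(X)=\prod_{e\in E}(X+e)$ is linearized and has simple
roots~\cite[Section~3.4]{LN}. Its derivative is therefore a nonzero constant,
and the sum equals $L'(a)/L(a)$.
\end{proof}

\begin{theorem}[Almost full joint support]\label{thm:joint}
For every ordered basis $B$, with $x_0=0$,
\[
|\mathcal A(\Inv_B)|\ge\frac{n}{n+2}\,2^n
\qquad\text{and}\qquad
\frac1{2^n}\sum_{c\in F}\Bigl(\frac{N(f_c)}{2^n}-\frac12\Bigr)^2
\le\frac1{2(n+2)} .
\]
\end{theorem}

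\begin{proof}
For $A\subseteq I$, let $E_A$ be the span of the $b_i$ with $i\in A$, and let
$s_A=\sum_{x\in E_A}x^{-1}$. The coefficient of $\prod_{i\in A}u_i$ in $f_c$
is $\Tr(cs_A)$. This monomial lies in the joint support exactly when
$s_A\ne0$.

For $i\in A$, the element $s_A+s_{A\setminus\{i\}}$ is the sum of $x^{-1}$
over $\{x\in E_A:u_i=1\}$. For distinct $i,j\in A$, the element
$s_{A\setminus\{i\}}+s_{A\setminus\{j\}}$ is the sum over
$\{x\in E_A:u_i+u_j=1\}$. Both are nonzero by Lemma~\ref{lem:carlet}.

Fix $z\in F$ and let $\Phi_z=\{A:s_A=z\}$. As $A$ ranges over $\Phi_z$, the
families $\{A\}\cup\{A\setminus\{i\}:i\in A\}$ are therefore pairwise
disjoint. So are the families $\{A\}\cup\{A\cup\{j\}:j\notin A\}$. Their sizes
are $|A|+1$ and $n-|A|+1$. Adding the two resulting inequalities gives
\[
(n+2)|\Phi_z|\le2^{n+1}.
\]
The case $z=0$ is the first assertion. The second follows from orthogonality
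of characters:
\[
\sum_{c\in F}\bigl(2^n-2N(f_c)\bigr)^2
=\sum_{c\in F}\Bigl(\sum_A(-1)^{\Tr(cs_A)}\Bigr)^2
=2^n\sum_z|\Phi_z|^2\le\frac{2^{3n+1}}{n+2}. \qedhere
\]
\end{proof}

In each basis, then, most components contain about half of all monomials. This
does not bound the thickness. Since $f_c(x)=f_1(x/c)$ for $c\neq0$, one sparse
nonzero component in one basis would give all of them small thickness.

\section{Components of Inversion on Affine Subspaces}

From now on, $c\in F^\times$ is fixed. This section attaches a bilinear form
to the restriction of $f_c$ to an affine subspace, bounds its rank, and
relates it to the ANF.

Squaring is an automorphism $\sigma$ of the algebraic closure $\overline F$.
For $d\in\mathbb Z$, we write $z^{[d]}=\sigma^d(z)$. In particular,
$\Tr(z)=\sum_{d=0}^{n-1}z^{[-d]}$ for $z\in F$.

\subsection{Moments of inversion}

We begin with a fact about binary carries. In congruences, $2^{-1}$ denotes
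the modular inverse of $2$.

\begin{lemma}[Carries]\label{lem:carry}
Let $2\le r\le n$, and let $d_1,\ldots,d_r\in\{0,\ldots,n-1\}$ satisfy
\[
2^{-d_1}+\cdots+2^{-d_r}\equiv1\pmod{2^n-1}.
\]
Then $1\le d_k\le r-1$ for every $k$. The solutions in which some $d_k$ equals
$r-1$ are exactly the rearrangements of $(1,2,\ldots,r-1,r-1)$.
\end{lemma}

\begin{proof}
Place a token at each position $d_k\in\mathbb Z/n\mathbb Z$. Whenever two
tokens share a position $d$, merge them into one token at $d-1$. This
preserves the sum modulo $2^n-1$. The process ends with a nonempty set of
distinct positions. Distinct nonempty sets give distinct residues, by
uniqueness of the binary expansions of $1,\ldots,2^n-1$. Hence a single token
remains, at position $0$.

The merges form a full binary tree with $r$ leaves and $r-1$ internal
vertices. The depth of leaf $k$ lies between $1$ and $r-1\le n-1$ and is
congruent to $d_k$ modulo $n$. It therefore equals $d_k$. If a leaf has depth
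$r-1$, then all internal vertices lie on its path to the root, and the depths
are $1,2,\ldots,r-1,r-1$. Conversely, this list satisfies the congruence.
\end{proof}

For an affine subspace $Y\subseteq F$, define
\[
h_{ij}=\sum_{x\in Y}x^{[-i]}x^{[-j]}x^{-1}\qquad(0\le i,j\le n-1)
\]
and $Y^\perp=\{y\in F:\Tr(yx)=0\text{ for all }x\in Y\}$. Note that
$h_{ij}=h_{ji}$. The next proof expands the indicator of $Y$ and isolates a
Moore determinant, a device also used in~\cite[Theorem~22]{CFS}. Ben-Sasson
and Kopparty~\cite{BK} used related coefficient arguments to construct affine
dispersers.

\begin{lemma}[Moments]\label{lem:moments}
Let $Y$ have codimension $t<n/2$. Then:
\begin{enumerate}
\item[(a)] $h_{ij}=0$ unless $1\le i,j\le t+1$;
\item[(b)] $h_{1,t+1}\ne0$;
\item[(c)] $\sum_i h_{ij}\,y^{[-i]}=0$ for every $j$ and every $y\in Y^\perp$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Y$ be defined by the equations $\Tr(v_kx)=e_k$ for $1\le k\le t$, where
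the $v_k$ are linearly independent. Then
\[
h_{ij}=\sum_{x\in F^\times}x^{[-i]}x^{[-j]}x^{-1}
\prod_{k=1}^t\Bigl(1+e_k+\sum_{d=0}^{n-1}v_k^{[-d]}x^{[-d]}\Bigr).
\]
A term of the expanded product is specified by a set
$K\subseteq\{1,\ldots,t\}$ and an index $d_k$ for each $k\in K$. The sum of
$x^m$ over $F^\times$ is $1$ if $2^n-1$ divides $m$, and $0$ otherwise. So the
term can contribute only if
\[
2^{-i}+2^{-j}+\sum_{k\in K}2^{-d_k}\equiv1\pmod{2^n-1}.
\]
Since $|K|+2\le t+2\le n$, Lemma~\ref{lem:carry} applies and gives (a).

For $(i,j)=(1,t+1)$, the same lemma shows that the congruence holds exactly
when $|K|=t$ and $(d_1,\ldots,d_t)$ is a rearrangement of $(2,\ldots,t+1)$.
The permanent equals the determinant in characteristic two, so
\[
h_{1,t+1}=\det\bigl(v_k^{[-d]}\bigr)_{1\le k\le t,\ 2\le d\le t+1},
\]
with value $1$ when $t=0$. This is the Moore determinant of the linearly
independent elements $v_k^{[-t-1]}$, which is nonzero~\cite[Section~3.4]{LN}.
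This proves (b).

Finally, the sum in (c) equals $\sum_{x\in Y}\Tr(yx)\,x^{[-j]}x^{-1}=0$.
\end{proof}

\subsection{The moment form and its rank}

\begin{definition}[Moment form]
Let $Y$ be an affine subspace of codimension $t<n/2$. Its \emph{moment form}
is the symmetric bilinear form $\beta_Y:F\times F\to\mathbb F_2$ given by
\[
\beta_Y(y,z)=\sum_{x\in Y}\Tr(yx)\Tr(zx)f_c(x).
\]
We also define an additive map $M_Y:\overline F\to\overline F$ by
\[
M_Y(z)=\sum_{d=-t}^{t}\mu_d\,z^{[d]},
\qquad
\mu_d=\sum_{i-j=d}(c\,h_{ij})^{[i]},
\]
and we write $R_Y$ for its kernel.
\end{definition}

We bound the rank by counting roots of a linearized polynomial, as in the
theory of rank-metric codes~\cite{Delsarte}.

\begin{theorem}[Rank of the moment form]\label{thm:rank}
Let $Y$ have codimension $t<n/2$. Then
\[
\beta_Y(y,z)=\Tr\bigl(yM_Y(z)\bigr)\qquad(y,z\in F),
\]
and the coefficients $\mu_d$ are determined by $t$ and $\beta_Y$. Moreover,
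\[
\dim R_Y=2t,\qquad Y^\perp\subseteq R_Y,\qquad
\operatorname{rank}\beta_Y\ge n-2t.
\]
\end{theorem}

\begin{proof}
The factors $\Tr(yx)$ and $\Tr(zx)$ lie in $\mathbb F_2$, so they can be moved
inside the trace defining $f_c$. Expanding them and using the Frobenius
invariance of the trace gives
\[
\beta_Y(y,z)=\sum_{i,j}\Tr\bigl(c\,h_{ij}\,y^{[-i]}z^{[-j]}\bigr)
=\sum_{i,j}\Tr\bigl(y\,(c\,h_{ij})^{[i]}z^{[i-j]}\bigr).
\]
By Lemma~\ref{lem:moments}(a), this equals $\Tr(yM_Y(z))$. Hence $\beta_Y$
determines $M_Y$ on $F$. Since $2t+1\le n$, the automorphisms $\sigma^d$ with
$|d|\le t$ are distinct on $F$, and thus linearly independent over $F$. So the
$\mu_d$ are determined.

By Lemma~\ref{lem:moments}(a) and (b), the extreme coefficients are
\[
\mu_{-t}=(c\,h_{1,t+1})^{[1]}\ne0,\qquad
\mu_t=(c\,h_{1,t+1})^{[t+1]}\ne0.
\]
Thus $M_Y(z)^{[t]}$ is a linearized polynomial of degree $2^{2t}$ with a
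nonzero linear term. Its roots are simple, so $\dim R_Y=2t$. The radical of
$\beta_Y$ is $R_Y\cap F$, which gives the rank bound. The radical contains
$Y^\perp$ by the definition of $\beta_Y$.
\end{proof}

\begin{corollary}[Degree on large subspaces]\label{cor:degree}
The restriction of $f_c$ to any affine subspace $Y$ of dimension $m>n/2$ has
degree at least $m-2$.
\end{corollary}

\begin{proof}
Otherwise $\Tr(yx)\Tr(zx)f_c(x)$ has degree less than $m$ on $Y$ and sums to
zero for all $y,z$. This contradicts $\operatorname{rank}\beta_Y\ge2m-n>0$.
\end{proof}

\subsection{Reading the moment form from the ANF}

Fix an affine coordinate system, and let $g$ be as in~\eqref{eq:g}.

\begin{definition}[Clean sets and coefficient graphs]
A set $D\subseteq I$ is \emph{clean} if $g(D)=0$ and $g(D\cup\{i\})=0$ for all
$i\notin D$. The \emph{coefficient graph} $G_D$ has vertex set $I$. Its edges
are the two-element sets $\{i,j\}\subseteq I\setminus D$ with
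$g(D\cup\{i,j\})=1$.
\end{definition}

\begin{lemma}[Local ANF structure]\label{lem:local}
Let $|D|=t<n/2$.
\begin{enumerate}
\item[(a)] At least $n/2-t$ sets $D'\supseteq D$ satisfy $|D'\setminus D|\le2$
and $g(D')=1$.
\item[(b)] If $D$ is clean, the matrix of $\beta_{Y_D}$ in the basis
$(w_i)_{i\in I}$ is the adjacency matrix of $G_D$.
\end{enumerate}
\end{lemma}

\begin{proof}
On the space of affine functions on $Y_D$, consider the form
\[
\Gamma(\lambda,\lambda')=\sum_{x\in Y_D}\lambda(x)\lambda'(x)f_c(x).
\]
The form $\beta_{Y_D}$ is its pullback under the linear map sending $y$ to the
function $x\mapsto\Tr(yx)$. A basis of the space consists of $1$ and the
functions $\bar u_i=1+u_i$ for $i\notin D$. By~\eqref{eq:g},
\[
\Gamma(1,1)=g(D),\qquad
\Gamma(1,\bar u_i)=\Gamma(\bar u_i,\bar u_i)=g(D\cup\{i\}),\qquad
\Gamma(\bar u_i,\bar u_j)=g(D\cup\{i,j\}).
\]
The matrix of $\Gamma$ is therefore a sum with one term for each set $D'$
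in~(a), and each term has at most two nonzero rows. Since
$\operatorname{rank}\Gamma\ge\operatorname{rank}\beta_{Y_D}\ge n-2t$, part (a)
follows.

If $D$ is clean, constants lie in the radical of $\Gamma$, and
$\Gamma(\bar u_i,\bar u_i)=0$. On $Y_D$, the function $\Tr(w_ix)$ is constant
for $i\in D$ and differs from $\bar u_i$ by a constant for $i\notin D$. This
proves (b).
\end{proof}

Part (a) already gives a bound of order $2^n/n^{3/2}$, valid for every $n$.

\begin{corollary}[Three consecutive layers]\label{cor:layers}
In every affine coordinate system and for every integer $0\le t<n/2$,
\begin{equation}\label{eq:layers}
N_{n-t}(f_c)+(t+1)N_{n-t-1}(f_c)+\binom{t+2}{2}N_{n-t-2}(f_c)
\ge\Bigl(\frac n2-t\Bigr)\binom nt .
\end{equation}
Consequently,
\[
\mathcal T(f_c)\ge\frac{4n}{(n+5)^2}\binom{n-1}{\lfloor(n-1)/2\rfloor}.
\]
\end{corollary}

\begin{proof}
Summing Lemma~\ref{lem:local}(a) over all $D$ of size $t$
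gives~\eqref{eq:layers}. Its right side equals
$\frac n2\bigl(\binom{n-1}{t}-\binom{n-1}{t-1}\bigr)$, so the sum over $t<n/2$
is $\frac n2\binom{n-1}{\lfloor(n-1)/2\rfloor}$. In the sum of the left sides,
a monomial of degree $n-s$ occurs only if $s\le(n+3)/2$. Its weight is then at
most $1+s+\binom s2\le(n+5)^2/8$.
\end{proof}

\section{Algebraic Thickness of Inversion}

Most sets $D$ have size $n/2-O(\sqrt n)$ or more, so the rank bound supplies
only about $\sqrt n$ monomials near each of them. This section raises that
number to about $n/\log n$ by showing that the forms $\beta_{Y_D}$ take many
different values.

\subsection{A symplectic pairing on the roots}

The roots of a self-adjoint additive polynomial carry an alternating pairing;
see van der Geer and van der Vlugt~\cite{GV} and Poonen~\cite{Poonen}. We
construct this known pairing directly for $M_Y$, in a way that shows it
vanishes on $Y^\perp$.

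\begin{lemma}[Symplectic pairing]\label{lem:pairing}
Let $Y$ have codimension $t$ with $1\le t<n/2$. There is a nondegenerate
alternating bilinear form $\omega:R_Y\times R_Y\to\mathbb F_2$ that vanishes
on $Y^\perp\times Y^\perp$. The pair $(R_Y,\omega)$ depends only on $t$ and
$\beta_Y$.
\end{lemma}

\begin{proof}
Let $T_k(\xi)=\xi+\xi^{[1]}+\cdots+\xi^{[k-1]}$. This map is additive and
satisfies $T_k(\xi)^2+T_k(\xi)=\xi+\xi^{[k]}$. For $y,z\in\overline F$, put
\begin{equation}\label{eq:omega1}
\xi_{ij}=c\,h_{ij}\,y^{[-i]}z^{[-j]},
\qquad
\omega(y,z)=\sum_{i,j=1}^{t+1}\bigl(T_i(\xi_{ij})+T_j(\xi_{ij})\bigr).
\end{equation}
Then $\omega$ is additive in each argument. Since $h_{ij}=h_{ji}$,
\[
\omega(y,z)^2+\omega(y,z)
=\sum_{i,j}\bigl(\xi_{ij}^{[i]}+\xi_{ij}^{[j]}\bigr)
=yM_Y(z)+zM_Y(y).
\]
Hence $\omega$ takes values in $\mathbb F_2$ on $R_Y\times R_Y$.

Suppose that $y,z\in Y^\perp$. Lemma~\ref{lem:moments}(c) gives
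$\sum_i\xi_{ij}=0$ for each $j$ and $\sum_j\xi_{ij}=0$ for each $i$. By
additivity of the $T_k$, we obtain $\omega(y,z)=0$.

For $i<j$ we have $T_i(\xi)+T_j(\xi)=T_{j-i}(\xi^{[i]})$, and the terms
of~\eqref{eq:omega1} with $i=j$ vanish. Grouping the terms by $d=|i-j|$ gives
\begin{equation}\label{eq:omega2}
\omega(y,z)=\sum_{d=1}^{t}
T_d\Bigl(\mu_{-d}\bigl(y\,z^{[-d]}+y^{[-d]}z\bigr)\Bigr).
\end{equation}
So $\omega$ is alternating. By Theorem~\ref{thm:rank}, both $R_Y$ and $\omega$
are determined by $t$ and $\beta_Y$.

Finally, fix $y\in R_Y\setminus\{0\}$. The right side of~\eqref{eq:omega2} is
a linear combination of the $z^{[s]}$ with $-t\le s\le t-1$, and the
coefficient of $z^{[-t]}$ is $\mu_{-t}y\ne0$. Thus $\omega(y,z)^{[t]}$ is a
nonzero polynomial in $z$ of degree at most $2^{2t-1}$. It cannot vanish at
all $2^{2t}$ points of $R_Y$, so $\omega$ is nondegenerate.
\end{proof}

A symplectic space has many isotropic subspaces, but few of them are spanned
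by vectors from a given basis. This yields the following count.

\begin{proposition}[Coordinate subspaces with the same form]\label{prop:fiber}
Fix an affine coordinate system, an integer $0\le t<n/2$, and a bilinear form
$\beta$ on $F$. At most $n^22^t$ sets $D$ of size $t$ satisfy
$\beta_{Y_D}=\beta$.
\end{proposition}

\begin{proof}
We may assume that $t\ge1$ and that such a set exists. By
Lemma~\ref{lem:pairing}, all such sets give the same pair $(R,\omega)$.

For each such $D$, choose $p\in D$, taking $\varepsilon_p=1$ if this is
possible. Then $\varepsilon_i\varepsilon_p=\varepsilon_i$ for all $i\in D$.
Fix $p$ and define
\[
w_i'=w_i+\varepsilon_iw_p\qquad(i\in I\setminus\{p\}).
\]
These vectors are linearly independent and do not depend on $D$. For
$i\in D\setminus\{p\}$ and $x\in Y_D$,
\[
\Tr(w_i'x)=\varepsilon_i+\varepsilon_i\varepsilon_p=0.
\]
Hence the $t-1$ vectors $w_i'$ with $i\in D\setminus\{p\}$ lie in
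$Y_D^\perp\subseteq R$ and are pairwise orthogonal under $\omega$.

Take all the vectors $w_i'$ that lie in $R$, and extend them to a basis of
$R$. The matrix of $\omega$ in this basis is alternating and nonsingular, so
some term of its Pfaffian is nonzero. Thus the $2t$ basis vectors split into
$t$ pairs with $\omega=1$ on each pair. A pairwise orthogonal set contains at
most one vector from each pair. There are therefore at most $t2^{t-1}$
possibilities for $D\setminus\{p\}$. Summing over $p$ gives at most
$nt2^{t-1}\le n^22^t$ sets.
\end{proof}

\subsection{The thickness bound}

We now compare the number of different moment forms with the number of sparse
graphs.

\begin{theorem}[Algebraic thickness of inversion]\label{thm:main}
For every $c\in F^\times$ and every affine coordinate system, the ANF of
$\Tr(cx^{-1})$ contains at least
\[
(2-o(1))\,\frac{2^n}{n\log_2 n}
\]
monomials of degree greater than $n/2-2$. The term $o(1)$ depends only on $n$.
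In particular, this is a lower bound for $\mathcal T(f_c)$ and for the number
of monomials in each coordinate of each $\Inv_B$.
\end{theorem}

\begin{proof}
Let $N$ be the number of these monomials, that is, the number of sets $D'$
with $|D'|<n/2+2$ and $g(D')=1$. We may assume that
$N\le2^{n+1}/(n\log_2n)$. Let
\[
\mathcal D=\{D\subseteq I:|D|<n/2\},
\qquad\text{so that}\qquad
|\mathcal D|=\bigl(\tfrac12-o(1)\bigr)2^n .
\]
A set in $\mathcal D$ that is not clean is obtained by deleting at most one
element from one of the $N$ sets $D'$. Hence at most $(n+1)N=o(2^n)$ sets in
$\mathcal D$ are not clean.

Fix $0<\eta<1/2$ and put $\rho=\lfloor(\frac12-\eta)n/\log_2n\rfloor$. For
large $n$, the number of graphs on $I$ with at most $\rho$ edges is at most
\[
\Bigl(\frac{en^2}{2\rho}\Bigr)^{\rho}
=2^{\rho(\log_2n+O(\log\log n))}
=2^{(1/2-\eta+o(1))n}.
\]
For clean $D$, the graph $G_D$ determines $\beta_{Y_D}$ by
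Lemma~\ref{lem:local}(b). Applying Proposition~\ref{prop:fiber} to each
$t<n/2$, we see that a given graph arises from at most $n^32^{n/2}$ clean sets
in $\mathcal D$. The number of clean sets in $\mathcal D$ whose graph has at
most $\rho$ edges is therefore at most $2^{(1-\eta+o(1))n}=o(2^n)$.

It follows that $G_D$ has more than $\rho$ edges for $(\frac12-o(1))2^n$ sets
$D\in\mathcal D$. Each edge $\{i,j\}$ of such a graph gives a set
$D'=D\cup\{i,j\}$ counted by $N$. A given $D'$ arises in at most
$\binom{|D'|}{2}\le(1+o(1))n^2/8$ ways. Hence
\[
N\ge\frac{(\frac12-o(1))\,2^n\rho}{(1+o(1))\,n^2/8}
=(2-4\eta-o(1))\,\frac{2^n}{n\log_2n}.
\]
All error terms depend only on $n$ and $\eta$. Since $\eta$ is arbitrary, the
theorem follows.
\end{proof}

Only monomials of degree greater than $n/2-2$ were counted. The bound
therefore persists when any function of degree at most $n/2-2$ is added to
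$f_c$. In particular, it applies to every nonzero component of every map that
is extended-affine equivalent to inversion.

\section{Examples and Sharpness}

\paragraph{The dimension threshold.}
Let $n$ be even. The subfield $\mathbb F_{2^{n/2}}$ is closed under inversion,
and $\Tr$ vanishes on it. So $f_1$ is identically zero on a subspace of
dimension $n/2$, and Corollary~\ref{cor:degree} fails for $m=n/2$.

\paragraph{Sparse top layers.}
For fixed $t$, inequality~\eqref{eq:layers} forces only a fraction of order
$1/n$ of the monomials in one of three layers. The next result shows that a
suitable basis does make the top layers this sparse.

\begin{proposition}[A basis with sparse top layers]\label{prop:sparse}
Let $n=2\cdot3^k$, let $\zeta\in F$ have order $3^{k+1}$, and let $B$ be the
trace-dual basis of $(1,\zeta,\ldots,\zeta^{n-1})$. Then the coordinate $f_1$
of $\Inv_B$ satisfies
\[
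N_{n-s}(f_1)\le2(s+1)^s\,n^{s-1}\qquad(1\le s\le n).
\]
Thus, for each fixed $t$, inequality~\eqref{eq:layers} is sharp up to a
constant factor for these $n$.
\end{proposition}

\begin{proof}
Since $2$ is a primitive root modulo $3^{k+1}$, the elements $w_i=\zeta^i$
with $i\in I$ form a basis. Moreover, $\Tr(\zeta^j)$ is the sum of the $j$th
powers of all primitive $3^{k+1}$th roots of unity. This sum vanishes unless
$3^k$ divides $j$.

Let $|D|=s$. We expand
\[
g(D)=\Tr\Bigl(\sum_{x\in F^\times}x^{-1}
\prod_{i\in D}\bigl(1+\Tr(\zeta^ix)\bigr)\Bigr)
\]
as in Lemma~\ref{lem:moments}. The surviving terms are
$\Tr\bigl(\prod_{i\in K}(\zeta^i)^{[-d_i]}\bigr)$, where
$\emptyset\ne K\subseteq D$ and $\sum_{i\in K}2^{-d_i}\equiv1\pmod{2^n-1}$.
Every $d_i$ is less than $s$. This follows from Lemma~\ref{lem:carry} if
$|K|\ge2$, and $d_i=0$ if $|K|=1$. So $g(D)=1$ requires a congruence
\[
\sum_{i\in K}2^{-d_i}\,i\equiv0\pmod{3^k},
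\qquad \emptyset\ne K\subseteq D,\quad 0\le d_i<s.
\]
List $D$ as an increasing $s$-tuple. There are fewer than $(s+1)^s$
congruences of this shape in its entries. Each determines one entry modulo
$3^k=n/2$ from the others, and so has at most $2n^{s-1}$ solutions.
\end{proof}

\section{Discussion}

\paragraph{The remaining gap.}
Theorem~\ref{thm:main} leaves a factor of order $n\log n$ between the lower
and upper bounds. We do not know whether $\mathcal T(\Tr(x^{-1}))$ is at least
a constant times $2^n$. By Proposition~\ref{prop:sparse}, there is no positive
lower bound on density that holds in all layers, so a proof would have to
distinguish the middle layers from the top ones. Our bounds are also weak for
small fields. For $n=8$, Corollary~\ref{cor:layers} gives only eight
monomials.

\paragraph{ANF size and choice of representation.}
The monomial counts in~\cite{ZZ} are taken in a polynomial basis. Our results
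show how much such counts for $\Inv_B$ can depend on that choice. The size of
the joint support changes by a factor $1+O(1/n)$, and the size of a coordinate
by a factor $O(n\log n)$. These statements concern the ANF only. Inversion has
circuits of polynomial size in every basis, and we draw no conclusion about
the difficulty of learning it.

\section{Conclusion}

No basis makes inversion over $\mathbb F_{2^n}$ sparse, even in one output
coordinate. Almost all monomials occur in the joint support, and each
coordinate contains $\Omega(2^n/(n\log n))$ of them. The function
$\Tr(x^{-1})$ is thus computable in polynomial time and has algebraic
thickness within a factor $O(n\log n)$ of the maximum. Whether this factor can
be replaced by a constant remains open.

\end{document}
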